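\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Takayama's index in total variation]{Asymptotic Normality in Total Variation for Takayama's Index: the Exact H\"older Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mergane, Haidara, Seck and Lo proved that Takayama's statistic is asymptotically normal for independent incomes with a finite variance and a common continuous, increasing distribution function $F$. We strengthen weak convergence to convergence in total variation. Besides the finite variance, we only require $F$ to be H\"older of order $1/2$ at a set of poor incomes of positive probability. The income law may be purely singular. The threshold is exact: given a concave modulus $\omega$, convergence in total variation holds for every $F$ of the earlier theorem with modulus of continuity $O(\omega)$ if and only if $\omega(r)=O(\sqrt r)$ at zero. The critical exponent is reached through a Fourier inequality for H\"older measures, which we derive from the heat flow. The results also apply to the Gini index and to the censored form of Takayama's index.
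\end{abstract}

\subjclass[2020]{Primary 62E20; 60F05; 62G30. Secondary 28A78; 91B82}
\keywords{Welfare index; Takayama's index; Gini index; Total variation; Singular distributions; Heat flow}

\maketitle

\section{Introduction}\label{sec1}

\subsection{Background, motivations and objectives}
This paper deals with the sense in which the law of Takayama's poverty statistic \cite{takayama} approaches a normal law. Consider independent copies $X_1,X_2,\dots$ of an income $X\ge0$ with distribution function $F$ and mean $\mu>0$, and fix a poverty line $Z\in(0,\infty]$. Write $\mu_n$ for the sample mean and $X_{1,n}\le\dots\le X_{n,n}$ for the order statistics. In the form studied by Mergane, Haidara, Seck and Lo \cite{mhsl}, the statistic is
\begin{equation}\label{Tn}
T_n=1+\frac1n-\frac{2}{\mu_nn^2}\sum_{j=1}^n(n-j+1)\,\ell(X_{j,n}),\qquad \ell(x)=x\one_{(x\le Z)},
\end{equation}
where we put $T_n=1$ if $\mu_n=0$. It estimates the parameter
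\[
T=1-\theta/\mu,\qquad \theta=\E\,\ell(X_1\wedge X_2).
\]
The choice $Z=\infty$ gives the Gini index.

The main result of \cite{mhsl}, Theorem 1 there, assumes that $\E X^2<\infty$ and that $F$ is continuous and increasing. It represents $\sqrt n(T_n-T)$ as a Gaussian variable plus a term $o_{\PP}(1)$. Representations of this type for general indices are developed in \cite{lkd}. Weak convergence can also be deduced, with no regularity of $F$, from Hoeffding's theory of $U$-statistics \cite{hoeffding}. For the Gini index, Beare and Kaji \cite{bk} have recently shown that a finite variance is necessary for tightness at the rate $\sqrt n$.

These results control the probabilities of intervals. We ask for a normal approximation which is uniform over all Borel sets, that is, for convergence in total variation. Equivalently, we ask for couplings under which the remainder in the Gaussian representation is exactly zero with probability tending to one.

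For the sample mean the answer is Prokhorov's theorem \cite{prokhorov}: some convolution power of $F$ must have an absolutely continuous component. The extensions to polynomials by Nourdin and Poly \cite{np} and by Bally and Caramellino \cite{bc} also rest on absolute continuity assumptions. Takayama's statistic behaves differently. Its numerator and its denominator may both have singular laws for every $n$, while their quotient converges in total variation. We establish the following two facts.

\medskip
\noindent (a) If $\E X^2<\infty$ and $F$ is H\"older of order $1/2$ at a set of poor incomes of positive probability, then $\sqrt n(T_n-T)$ converges in total variation (Theorem \ref{theo1}). Elsewhere $F$ may have atoms and flat parts.

\medskip
\noindent (b) The modulus $\sqrt r$ cannot be replaced by any concave modulus which is not $O(\sqrt r)$. For each such modulus there is an $F$ which obeys it, satisfies the assumptions of \cite{mhsl}, and makes the distance to the normal law equal to one for every $n$ (Theorem \ref{theo2}).

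\medskip
We know of no earlier theorem of this kind for a rank-weighted index under singular income laws. The proofs borrow several ideas. Moderate frequencies are treated by the usual block argument for $U$-statistics, as in Bickel, G\"otze and van Zwet \cite{bgz}. Using the quadratic part of a statistic to damp high frequencies is in the spirit of Bentkus and G\"otze \cite{bg}, and averaging over the value of the ratio is akin to Kaufman's proof of the projection theorem \cite{kaufman}. The exponent $1/2$ itself requires the inequality of Lemma \ref{heat}, which we have not met in the literature. Its first step is the heat flow monotonicity of Carlen, Lieb and Loss \cite{cll} and of Bennett, Carbery, Christ and Tao \cite{bcct}. The counterexample adapts the additive groups of Erd\H{o}s and Volkmann \cite{ev}.

The notation is fixed in the next subsection. Point (a) is proved in Section \ref{sec2} and point (b) in Section \ref{sec3}. Section \ref{sec4} contains applications, and a short conclusion follows.

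\subsection{Notation and probability space}
All the observations are defined on one space $(\Omega,\mathcal A,\PP)$. The functional empirical process is
\[
\mathbb G_n(f)=n^{-1/2}\sum_{i=1}^n\big(f(X_i)-\E f(X)\big).
\]
The distance $d_{TV}$ between two laws is the supremum of their difference over all Borel sets. We write $\gamma_s$ for the density of $\mathcal N(0,s)$, and $\hat\rho(u)=\int e^{iux}\rho(dx)$. A positive measure $\rho$ is called \emph{$A$-regular} if $\rho(I)\le A|I|^{1/2}$ for every interval $I$. The letters $c,C$ stand for positive non-random constants which do not depend on $n$ and may change from line to line.

Since $X_{j,n}$ is the minimum in $n-j+1$ of the pairs $i\le i'$ of ordered observations, we have
\begin{equation}\label{ratio}
T_n=1+\frac1n-\frac{2L_n}{nS_n},\qquad L_n=\sum_{1\le i\le j\le n}\ell(X_i\wedge X_j),\qquad S_n=\sum_{i=1}^nX_i .
\end{equation}
Finally we set $W_n=\sqrt n(T_n-T)$.

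\section{The behavior of Takayama's statistic in total variation}\label{sec2}

Define
\[
h(x)=\E\,\ell(x\wedge X),\qquad
\psi(x)=\frac{\theta}{\mu^2}(x-\mu)-\frac2\mu\big(h(x)-\theta\big),\qquad
\sigma^2=\E\,\psi(X)^2 .
\]
Our regularity condition is
\begin{equation}\label{H}
\PP\Big(X\le Z\ \text{ and }\ \limsup_{r\downarrow0}\frac{F(X+r)-F(X-r)}{\sqrt r}<\infty\Big)>0. \tag{H}
\end{equation}
The set of points at which this upper limit is infinite has zero $1/2$-dimensional Hausdorff measure \cite[Theorem 6.9]{mattila}. So \eqref{H} can fail only if the poor incomes are carried by such a set. In particular it holds whenever they have an absolutely continuous component.

\begin{theorem}\label{theo1}
Let $0<\E X^2<\infty$ and suppose that \eqref{H} holds. Then $\sigma^2>0$ and
\[
d_{TV}\big(\sqrt n(T_n-T),\ \mathcal N(0,\sigma^2)\big)\longrightarrow0\qquad(n\to\infty).
\]
Equivalently, on an enlarged probability space there are variables $W_n^*$ with law $\mathcal N(0,\sigma^2)$ such that $\PP\big(\sqrt n(T_n-T)=W_n^*\big)\to1$.
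\end{theorem}

The equivalence is the coupling characterization of $d_{TV}$. Three lemmas precede the proof. The first one is classical in substance and identifies the weak limit.

\begin{lemma}\label{weak}
If $0<\E X^2<\infty$, then $W_n=\mathbb G_n(\psi)+O_{\PP}(n^{-1/2})$, so that $W_n$ converges weakly to $\mathcal N(0,\sigma^2)$. If the law of $X$ has a non-zero non-atomic part on $(0,Z]$, then $\sigma^2>0$.
\end{lemma}

\begin{proof}
The kernel in \eqref{ratio} is square integrable. Hoeffding's decomposition \cite{hoeffding} gives $2n^{-2}L_n=\theta+2n^{-1/2}\mathbb G_n(h)+O_{\PP}(1/n)$. Since $\mu_n-\mu=O_{\PP}(n^{-1/2})$, the representation follows by expanding the quotient.

On $(0,Z]$ we have $h(x)=\int_0^x(1-F)$, so $\psi$ is convex there. If $\psi(X)=0$ almost surely, the non-atomic part provides three zeros $x_1<x_2<x_3$ of $\psi$ in $(0,Z]$ with $\PP(x_1<X<x_3)>0$. By convexity $\psi$ vanishes on $[x_1,x_3]$. Then $F$ is constant on $(x_1,x_3)$, which is a contradiction.
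\end{proof}

The second lemma is what allows the exponent $1/2$ in \eqref{H}. Plancherel's theorem would only bound the integral below on each dyadic range of frequencies separately.

\begin{lemma}\label{heat}
There is an absolute constant $C$ such that every compactly supported $A$-regular measure $\rho$ of mass at most one satisfies
\[
\int_{\R}|\hat\rho(u)|^4\,|u|^{-1/2}\,du\le CA .
\]
\end{lemma}

\begin{proof}
Let $Y_1,Y_2,Y_3$ be independent bounded variables with $1$-regular laws. Put
\[
Y=Y_1+Y_2+Y_3,\qquad g(t)=\E\gamma_t(Y),\qquad \mathcal E(\tau)=t^{1/4}g(t),\quad \tau=\log t .
\]
We shall prove that, with an absolute constant,
\begin{equation}\label{claim}
\int_{\R}\mathcal E(\tau)\,d\tau\le C .
\end{equation}
This is enough. Indeed, after normalizing the mass and dilating, we may suppose that $\rho$ is a probability and $A=1$. Give $Y_1,Y_2$ the law $\rho$ and $-Y_3$ the law $\rho*\rho$. Then $g(t)=(2\pi)^{-1}\int|\hat\rho(u)|^4e^{-tu^2/2}du$, and by Tonelli's theorem the integral in \eqref{claim} is a constant multiple of the one in the lemma.

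For $s>0$ define
\[
f_i(s,x)=\E\gamma_s(x-Y_i),\qquad
m_i(s,x)=\frac{\E[Y_i\gamma_s(x-Y_i)]}{f_i(s,x)}=x+s\frac{f_i'(s,x)}{f_i(s,x)},
\]
where primes on these functions denote derivatives in $x$. Cutting $\R$ into intervals of length $\sqrt s$ shows that
\begin{equation}\label{sup}
f_i(s,x)\le Cs^{-1/4},\qquad\text{and hence}\qquad \mathcal E\le C .
\end{equation}
From now on $f_i$ and $m_i$ are evaluated at $(t_i,x_i)$, and we write
\[
t=t_1+t_2+t_3,\qquad \alpha=(t_1,t_2,t_3)/t,\qquad M=m_1+m_2+m_3,\qquad \Theta=t^{3/4}f_1f_2f_3 .
\]
Let $\langle\cdot\rangle$ be the integral over the plane $x_1+x_2+x_3=0$ with respect to $dx_1dx_2$. Thus $\langle\Theta\rangle=t^{3/4}g(t)=t^{1/2}\mathcal E(\tau)$. With $\partial_i=\partial/\partial x_i$, the operators $\partial_i-\partial_j$ are tangent to this plane and may be integrated by parts. There are no boundary terms: the $Y_i$ being bounded, the $f_i$ and their derivatives have Gaussian decay, while the $m_i$ and their derivatives grow at most polynomially, locally uniformly in the $t_i$.

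\medskip\noindent\emph{Step 1. A monotone quantity.}
Take $q_i\in(1/4,1/2)$ with $q_1+q_2+q_3=1$. Put $p_i=1-q_i$, $t_i=p_iq_is$, $w=\prod_if_i^{p_i}$ and $v_i=p_if_i'/f_i$. Since $w=(f_2f_3)^{q_1}(f_1f_3)^{q_2}(f_1f_2)^{q_3}$, H\"older's inequality gives $0\le\langle w\rangle\le1$. By the heat equation,
\[
2\,\partial_s\log w=\sum_iq_i(v_i^2+p_iv_i')=\sum_iq_iv_i^2+\sum_{i<j}q_iq_j(v_i'+v_j').
\]
Integration by parts gives $\langle w(v_i'+v_j')\rangle=-\langle w(v_i-v_j)^2\rangle$. On the plane, $s\sum q_iv_i=M$. Therefore
\[
2\frac{d}{ds}\langle w\rangle=\Big\langle w\Big(\sum_iq_iv_i\Big)^2\Big\rangle=s^{-2}\langle wM^2\rangle ,
\]
and the integral of the right side over $s>0$ is at most $2$. The numbers $s,t,t_i$ are comparable and $p_i<3/4$, so \eqref{sup} yields $w\ge ct^{-1/2}\Theta^{3/4}$. We obtain
\begin{equation}\label{diss}
\int_{\R}D(\alpha,\tau)\,d\tau\le C,\qquad D(\alpha,\tau)=t^{-3/2}\langle\Theta^{3/4}M^2\rangle .
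\end{equation}
Here $\alpha_i=p_iq_i/\sum_jp_jq_j$. The map $q\mapsto\alpha$ fixes the center of the simplex, and its differential there is half the identity. So \eqref{diss} holds uniformly for $\alpha$ in a fixed open neighborhood $\mathcal U$ of the center.

\medskip\noindent\emph{Step 2. A differential identity.}
Let $J(t)=-\E[Y\gamma_t'''(Y)]$. Applying $2\partial_t$ to the identity $y\gamma_t'(y)=-\gamma_t(y)-2t\partial_t\gamma_t(y)$, we find $J=6g'+4tg''$, that is,
\begin{equation}\label{ode}
t^{5/4}J(t)=4\mathcal E''(\tau)-\tfrac14\mathcal E(\tau).
\end{equation}
On the other hand $\langle(m_1f_1)'f_2'f_3'\rangle=\E[Y_1\gamma_t'''(-Y)]$. Summing over the cyclic permutations $(i,j,k)$ of $(1,2,3)$ and integrating by parts,
\[
J=\langle Mf_1'f_2'f_3'\rangle+\sum\langle m_i'f_if_j'f_k'\rangle
=\langle Mf_1'f_2'f_3'\rangle+\sum\langle(m_i'f_i)'f_jf_k'\rangle .
\]
Both $f_i$ and $m_if_i$ solve the heat equation, whence $(m_i'f_i)'=f_i(\partial_{t_i}m_i+\frac12m_i'')$. Regarding $t_1,t_2,t_3$ as independent variables, we arrive at
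\begin{equation}\label{ident}
J(t)=\langle Mf_1'f_2'f_3'\rangle+\sum\Big\langle f_if_jf_k'\,\Big\{\partial_{t_i}+\tfrac12(\partial_i-\partial_j)(\partial_i-\partial_k)\Big\}M\Big\rangle .
\end{equation}

\medskip\noindent\emph{Step 3. Integration over all scales.}
Fix a smooth function $\beta\ge0$ with compact support in $\mathcal U$ and integral one for $d\alpha=d\alpha_1d\alpha_2$. For $N\ge1$ take a smooth $\kappa$ with $\one_{[-N,N]}\le\kappa\le\one_{[-N-1,N+1]}$ and $|\kappa'|+|\kappa''|\le C$. Put $\zeta=t^{-7/4}\beta(\alpha)\kappa(\tau)$, so that $|\partial_{t_i}\zeta|\le Ct^{-11/4}$. Integrate \eqref{ident} against $\zeta\,dt_1dt_2dt_3=\zeta\,t^3d\tau\,d\alpha$. The left side becomes $\int\kappa\,t^{5/4}J\,d\tau$.

On the right side, remove all derivatives from $M$ by integration by parts, using $\partial_{t_i}f_i=f_i''/2$. The resulting integrands are constant multiples of
\[
\zeta Mf_1^{(k_1)}f_2^{(k_2)}f_3^{(k_3)}\quad(k_1+k_2+k_3=3)\qquad\text{and}\qquad(\partial_{t_i}\zeta)Mf_if_jf_k' .
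\]
For $k\le3$ we have $|\gamma_s^{(k)}|\le Cs^{-k/2}\gamma_s^{7/8}\gamma_{2s}^{1/8}$. By H\"older's inequality and \eqref{sup},
\[
|f_i^{(k)}|\le Ct^{-k/2-1/4}(t^{1/4}f_i)^{7/8}
\]
on the support of $\zeta$. Every integrand is therefore bounded by $Ct^{-4}|M|\Theta^{7/8}$. By the Cauchy--Schwarz inequality,
\[
t^{-1}\langle|M|\Theta^{7/8}\rangle\le t^{-1}\langle\Theta^{3/4}M^2\rangle^{1/2}\langle\Theta\rangle^{1/2}=(D\,\mathcal E)^{1/2}.
\]
Let $e_N=\int_{-N}^N\mathcal E$. A second use of that inequality, with \eqref{sup} and \eqref{diss}, gives
\[
\Big|\int\kappa\,t^{5/4}J\,d\tau\Big|\le C(e_N+C)^{1/2}.
\]
Also $|\int\kappa\mathcal E''|=|\int\kappa''\mathcal E|\le C$. So \eqref{ode} implies $e_N\le C+C(e_N+C)^{1/2}$. As $e_N$ is finite, it is bounded by an absolute constant, which proves \eqref{claim}.
\end{proof}

The last lemma collects two bounds on characteristic functions. The local argument in part (ii) is of a type that goes back to Esseen \cite{esseen}.

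\begin{lemma}\label{cf}
Let $\rho$ be an $A$-regular probability carried by an interval of length at most $A$, and let $\phi=|\hat\rho|^2$. Then:

\noindent\textup{(i)} $1-\phi(u)\ge c\min(u^2,u^{-4})$, where $c$ depends only on $A$;

\noindent\textup{(ii)} $\int_{|u|>1}\phi(u)^m|u|^{-1/2}du=o(m^{-1/2})$ as $m\to\infty$.
\end{lemma}

\begin{proof}
(i) Let $\delta=\min(1,1/|u|)$. Some interval of length $\delta$ has mass at least $c\delta$. Cut it into three intervals of equal mass. By regularity the middle one has length at least $c\delta^2$. Restricting $z$ and $z'$ to the two outer ones, we get
\[
1-\phi(u)=\iint\big(1-\cos u(z-z')\big)\rho(dz)\rho(dz')\ge c\,\delta^2u^2\delta^4 .
\]

(ii) For $j\ge1$ let $a_j=\phi(u_j)<1$ be the maximum of $\phi$ on $[j,j+1]$. The function $\sqrt{1-\phi}$ is even and subadditive, being a multiple of the $L^2(\rho\otimes\rho)$ norm of $e^{iu(z-z')}-1$. So for $u\in[j,j+1]$,
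\[
c|u-u_j|\le\sqrt{1-\phi(u-u_j)}\le2\sqrt{1-\phi(u)} .
\]
It follows that $\int_j^{j+1}\phi^m\le Cm^{-1/2}a_j^{m/2}$. Since $\phi$ is Lipschitz, $a_j^3\le C\int_j^{j+1}\phi^2$, and Lemma \ref{heat} gives $\sum_ja_j^3j^{-1/2}<\infty$. By dominated convergence, $\sum_ja_j^{m/2}j^{-1/2}\to0$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{theo1}.} Throughout, $n$ is large.

\medskip\noindent\emph{Step 1. Marked observations.}
By \eqref{H} there are finite numbers $A$ and $0<a<b\le Z$ such that the Borel set
\[
\mathcal M=\{x\in[a,b]:\ F(x+r)-F(x-r)\le A\sqrt r\ \text{ for all rational }r>0\}
\]
has probability $\varepsilon>0$. The law $G$ of $X$ given $X\in\mathcal M$ is $C$-regular, hence non-atomic, and $\sigma^2>0$ by Lemma \ref{weak}. We call $X_i$ \emph{marked} if $X_i\in\mathcal M$. Note that $\ell(z\wedge x)=z\wedge x$ for $z\in[a,b]$ and all $x\ge0$.

Let $d=228$. Cut $[a,b]$ into $3d$ consecutive intervals of equal $G$-mass,
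\[
I_1^-<I_1<I_1^+<I_2^-<I_2<I_2^+<\dots<I_d^+ .
\]
Let $N_l$, $N_l'$ and $K_l$ be the numbers of marked observations in $I_l$, in $I_l^-\cup I_l^+$ and in $I_l^+$ respectively. Put
\[
m=\lfloor\varepsilon n/(12d)\rfloor,\qquad \Omega_n=\{N_l\ge2m\text{ and }N_l'\ge2m\text{ for all }l\}.
\]
Binomial tail bounds give $\PP(\Omega_n^c)\le Ce^{-cn}$. On $\Omega_n$ we have $\mu_n\ge c$.

\medskip\noindent\emph{Step 2. Reduction to a Fourier estimate.}
Fix $B>0$; constants may now depend on $B$. Define
\[
\Phi_n(t,x)=\E\big[\one_{\Omega_n}\exp\big(it\mu_n(x-W_n)/2\big)\big].
\]
We shall prove that
\begin{equation}\label{key}
\lim_{t_0\to\infty}\limsup_{n\to\infty}\int_{-B}^B\int_{|t|>t_0}|\Phi_n(t,x)|\,dt\,dx=0 .
\end{equation}
Let us first see that this implies the theorem. It shows that
\[
q_n(x)=\frac{\mu}{4\pi}\int_{\R}\Phi_n(t,x)\,dt
\]
is defined in $L^1(-B,B)$. Let $\eta$ be smooth with compact support in $(-B,B)$. Since $\mu_n\ge c$ on $\Omega_n$, Fubini's theorem and Fourier inversion give
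\[
\int\eta\,q_n=\E\big[\one_{\Omega_n}(\mu/\mu_n)\,\eta(W_n)\big].
\]
By bounded convergence $\E|\one_{\Omega_n}\mu/\mu_n-1|\to0$. So, on $(-B,B)$, the law of $W_n$ differs from $q_n(x)dx$ by $o(1)$ in variation. By Lemma \ref{weak},
\[
\Phi_n(t,x)\longrightarrow\exp\big(it\mu x/2-t^2\mu^2\sigma^2/8\big)
\]
pointwise. Together with \eqref{key}, this gives $q_n\to\gamma_{\sigma^2}$ in $L^1(-B,B)$. Letting $B\to\infty$ yields the theorem.

To prove \eqref{key}, put
\[
\xi=n^{-3/2}t,\qquad y=y(x)=\tfrac12\big(n+1-nT-\sqrt n\,x\big),\qquad H=L_n-yS_n .
\]
By \eqref{ratio}, $\Phi_n(t,x)=\E[\one_{\Omega_n}e^{i\xi H}]$. For $|x|\le B$ we have $|y|\le Cn$.

\medskip\noindent\emph{Step 3. The range $t_0<|t|\le n^{3/5}$.}
Let $\mathcal F_0$ be generated by the set of marked indices and by the unmarked values, and write $\E_0$ for conditional expectation given $\mathcal F_0$. Conditionally, the marked values $Y_1,\dots,Y_N$ are independent with law $G$. Up to an error $Ce^{-cn}$ in $\Phi_n$, it suffices to bound $|\E_0e^{i\xi H}|$ when $N\ge\varepsilon n/2$. Hoeffding's decomposition reads
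\[
H=H_0+n\sum_{i\le N}\chi(Y_i)+\sum_{i<j\le N}\varkappa(Y_i,Y_j).
\]
Here $H_0$ is $\mathcal F_0$-measurable, $\varkappa$ is a fixed bounded symmetric kernel which is centered under $G$ in each variable, and
\[
n\chi(z)=(N-1)\int(z\wedge z')\,G(dz')+\sum_{j:\,X_j\notin\mathcal M}(z\wedge X_j)+(1-y)z .
\]
The function $\chi$ is concave and $C$-Lipschitz. Cut $[a,b]$ into three intervals of $G$-mass $1/3$. Across the middle one, the slope of $\chi$ drops by at least $(N-1)/(3n)\ge c$. So on one of the two outer ones this slope has a constant sign and modulus at least $c/2$. Given that $Y_1$ lies in that interval, the law of $\chi(Y_1)$ satisfies the assumptions of Lemma \ref{cf} with a non-random constant independent of $n$ and $x$. Hence $\lambda(u)=\E_0e^{iu\chi(Y_1)}$ obeys
\begin{equation}\label{lam}
|\lambda(u)|\le\exp\big(-c\min(u^2,u^{-4})\big).
\end{equation}

Suppose that $|t|\le n^{1/5}$. The double sum in $H$ has conditional $L^2$ norm at most $Cn$, so
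\[
|\E_0e^{i\xi H}|\le|\lambda(t/\sqrt n)|^N+Cn|\xi|\le e^{-ct^2}+C|t|n^{-1/2}.
\]

Suppose next that $n^{1/5}<|t|\le n^{3/5}$. Let $\nu=\lfloor n^{2/3}\rfloor$ and
\[
\Delta=\sum_{i\le\nu}\ \sum_{i<j\le N}\varkappa(Y_i,Y_j).
\]
For martingale differences and $p\ge2$, Burkholder's inequality \cite{burkholder} gives $\|\sum d_i\|_p^2\le C_p\sum\|d_i\|_p^2$. Apply it to the inner sum given $Y_i$, and then to the outer sum read in decreasing order of $i$. This yields
\[
\E_0|\xi\Delta|^{15}\le C\big(n^{-9/10}\sqrt{\nu n}\,\big)^{15}\le C/n .
\]
Expand $e^{i\xi\Delta}$ up to order $14$. The powers of $\Delta$ produce at most $Cn^{28}$ bounded products, each involving at most $28$ variables. The variables $Y_1,\dots,Y_\nu$ enter $H-\Delta$ only through $n\sum\chi(Y_i)$, so each of them which is absent from a product contributes a factor $\lambda(t/\sqrt n)$. By \eqref{lam}, this factor has modulus at most $\exp(-cn^{-3/5})$. Thus
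\[
|\E_0e^{i\xi H}|\le Cn^{28}\exp(-cn^{1/15})+C/n\le C/n .
\]
Altogether, the range $t_0<|t|\le n^{3/5}$ contributes at most $C\int_{t_0}^\infty e^{-ct^2}dt+Cn^{-1/10}$ to \eqref{key}. It remains to show that
\begin{equation}\label{high}
\int_{-B}^B\int_{|\xi|>n^{-9/10}}\big|\E[\one_{\Omega_n}e^{i\xi H}]\big|\,d\xi\,dx=o(n^{-3/2}).
\end{equation}

\medskip\noindent\emph{Step 4. Factorization.}
Enlarge $\mathcal F_0$ to $\mathcal F$ by recording, for each marked observation, which of the $2d$ sets $I_l$, $I_l^-\cup I_l^+$ contains it. Then $\Omega_n\in\mathcal F$, and we work on $\Omega_n$. Given $\mathcal F$, the $K_l$ are independent and binomial with parameters $(N_l',1/2)$. Let $G_l$ be $G$ conditioned on $I_l$, and $\phi_l=|\hat G_l|^2$. For $\mathbf z\in I_l^{N_l}$ put $\Sigma(\mathbf z)=\sum_iz_i$ and
\[
\Gamma_l(\mathbf z)=\sum_{i\le j}(z_i\wedge z_j)+\sum_i\sum_{j:\,X_j\notin\mathcal M}(z_i\wedge X_j)+\Sigma(\mathbf z)\sum_{l'>l}(N_{l'}+N_{l'}').
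\]
The function $\Gamma_l$ is determined by $\mathcal F$. Let $\mathbf Y_l$ be the vector of marked values in $I_l$. The minimum of two points from different intervals is the point from the lower interval. Therefore
\[
H=H_1+\sum_{l=1}^d\big\{\Gamma_l(\mathbf Y_l)+(K_l-y)\Sigma(\mathbf Y_l)\big\},
\]
where $H_1$ depends only on $\mathcal F$ and on the marked values in the sets $I_l^\pm$. Given all these, the $\mathbf Y_l$ are independent with laws $G_l^{\otimes N_l}$. Setting
\[
\Lambda_l(\xi,v)=\int e^{i\xi(\Gamma_l+v\Sigma)}\,dG_l^{\otimes N_l},\qquad \Lambda_l^*=|\Lambda_l(\xi,K_l-y)|\le1,
\]
we obtain
\begin{equation}\label{fact}
\big|\E[\one_{\Omega_n}e^{i\xi H}]\big|\le\E\Big[\one_{\Omega_n}\prod_{l=1}^d\Lambda_l^*\Big].
\end{equation}

\medskip\noindent\emph{Step 5. Averaging over the ranks and over $x$.}
Keep $\mathcal F$ fixed. Let $D_l$ be the difference of two independent copies of $\Sigma(\mathbf Y_l)$. Its characteristic function is $\phi_l^{N_l}$, which lies between $0$ and $\phi_l^m$. Writing $|\Lambda_l|^2$ as a double integral, we get for every probability $\pi$ on $\R$
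\begin{equation}\label{sym}
\int|\Lambda_l(\xi,v)|^2\,\pi(dv)\le\E_{D_l}|\hat\pi(\xi D_l)| .
\end{equation}

First let $\pi$ be the conditional law of $K_l-y$. Then
\[
|\hat\pi(u)|\le\cos^{2m}(u/2)=\sum_{|k|\le m}b_ke^{iku},\qquad b_k=4^{-m}\binom{2m}{m+k}\le Cn^{-1/2}.
\]
So the right side of \eqref{sym} is at most $\sum_kb_k\phi_l(k\xi)^m$. By Lemma \ref{cf}(i), the terms with $|k\xi|\le1$ add up to at most
\[
Cn^{-1/2}\sum_{k\in\mathbb Z}e^{-cnk^2\xi^2}\le C\big(n^{-1/2}+(n|\xi|)^{-1}\big).
\]
Hence, for $|\xi|>n^{-9/10}$,
\begin{equation}\label{b1}
\E[(\Lambda_l^*)^2\mid\mathcal F]\le Cn^{-1/10}+\Psi_l(\xi),\qquad
\Psi_l(\xi)=\sum_{k:\,|k\xi|>1}b_k\phi_l(k\xi)^m\le1 .
\end{equation}
This bound is non-random and does not depend on $x$.

Next fix $K_l$ too, and let $\pi$ be the law of $K_l-y(x)$ when $x$ is standard normal. Then $|\hat\pi(u)|=e^{-nu^2/8}$. With $R=\sqrt n|\xi|/2$, \eqref{sym} gives
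\[
\int_{-B}^B(\Lambda_l^*)^2dx\le\frac CR\int_{\R}\phi_l(u)^me^{-u^2/(2R^2)}du .
\]
On $|u|\le1$ use Lemma \ref{cf}(i). On $|u|>1$ use Lemma \ref{cf}(ii) and $e^{-u^2/(2R^2)}\le(R/|u|)^{1/2}$. The last integral is then at most $Cn^{-1/2}(1+R^{1/2})$, and so
\begin{equation}\label{b2}
\int_{-B}^B(\Lambda_l^*)^2dx\le CV(\xi),\qquad V(\xi)=n^{-1}|\xi|^{-1}+n^{-3/4}|\xi|^{-1/2}.
\end{equation}
Splitting the sum at $|k|=\sqrt n$ shows that $\sum_{k\ne0}b_k|k|^{-1/2}\le Cn^{-1/4}$. The substitution $u=k\xi$ and Lemma \ref{cf}(ii) now give
\begin{equation}\label{res}
\int_{\R}\Psi_lV\,d\xi\le\sum_{k\ne0}b_k\Big(\frac1n+\frac{1}{n^{3/4}|k|^{1/2}}\Big)\int_{|u|>1}\frac{\phi_l(u)^m}{|u|^{1/2}}\,du=o(n^{-3/2}).
\end{equation}

\medskip\noindent\emph{Step 6. Integrability over all frequencies.}
We claim that, on $\Omega_n$ and for all values of the $K_l$,
\begin{equation}\label{b3}
\int_{-B}^B\int_{\R}\prod_{l=1}^8\Lambda_l^*\,d\xi\,dx\le Cn^9 .
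\end{equation}
In the integral defining $\Lambda_l$, freeze all the coordinates except $z_1$. As a function of $z_1\in I_l$, $\Gamma_l+K_l\Sigma$ is piecewise affine with at most $n$ pieces. Its slope is one plus the number of other observations exceeding $z_1$. These slopes are integers in $[1,n]$, and those occurring for $l$ are strictly larger than those occurring for $l+1$. Neither the pieces nor the slopes depend on $(\xi,x)$. So $\prod_{l\le8}\Lambda_l^*$ is bounded by an average, over the frozen coordinates, of sums of at most $n^8$ terms
\[
\prod_{l=1}^8\big|\hat\rho_l\big(\xi(j_l-y)\big)\big| .
\]
Here $j_1>\dots>j_8$ are integers in $[1,n]$, and $\rho_l$ is the restriction of $G_l$ to an interval, hence is $C$-regular. By the arithmetic-geometric mean inequality, such a term is at most the average over $l=1,3,5,7$ of
\[
|\hat\rho_l(u)|^4|\hat\rho_{l+1}(v)|^4,\qquad u=\xi(j_l-y),\quad v=\xi(j_{l+1}-y).
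\]
The map $(\xi,y)\mapsto(u,v)$ is one-to-one for $\xi\ne0$, and its Jacobian has modulus $|u-v|\ge|\xi|$. Since $|u|,|v|\le Cn|\xi|$, we have $|u-v|^{-1}\le Cn|uv|^{-1/2}$. Also $|dx/dy|\le2$. By Lemma \ref{heat}, the integral of the last display in $(\xi,x)$ is at most
\[
Cn\int|\hat\rho_l(u)|^4|u|^{-1/2}du\int|\hat\rho_{l+1}(v)|^4|v|^{-1/2}dv\le Cn .
\]
This proves \eqref{b3}.

\medskip\noindent\emph{Step 7. End of the proof.}
Let $|\xi|>n^{-9/10}$. The factors in \eqref{fact} are independent given $\mathcal F$. By \eqref{b1}, the product of the conditional means of the last $220$ of them is at most
\[
\max_l\big(Cn^{-1/10}+\Psi_l(\xi)\big)^{110}\le C\Big(n^{-11}+\sum_l\Psi_l(\xi)\Big).
\]
Bounding $\prod_{l\le8}\Lambda_l^*$ by $(\Lambda_1^*)^2+(\Lambda_2^*)^2$ in the terms containing $\Psi_l$, we get
\begin{align*}
\big|\E[\one_{\Omega_n}e^{i\xi H}]\big|
&\le Cn^{-11}\,\E\Big[\one_{\Omega_n}\prod_{l\le8}\Lambda_l^*\Big]\\
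&\quad+C\sum_l\Psi_l(\xi)\,\E\big[\one_{\Omega_n}\{(\Lambda_1^*)^2+(\Lambda_2^*)^2\}\big].
\end{align*}
By \eqref{b3}, the first term has integral $O(n^{-2})$. By \eqref{b2} and \eqref{res}, the second has integral $o(n^{-3/2})$. This establishes \eqref{high}, hence \eqref{key}, and Theorem \ref{theo1} follows. \hfill$\blacksquare$

\section{The exact threshold of regularity}\label{sec3}

\subsection{Introduction}
The assumptions of \cite{mhsl} allow any modulus of continuity for $F$. We now determine which moduli guarantee convergence in total variation. The obstruction is arithmetic. Both $L_n$ and $S_n$ are integer combinations of the incomes. If the incomes lie in an additive group whose set of quotients is Lebesgue negligible, then $T_n$ has a singular law.

\subsection{Notation}
A \emph{concave modulus} is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)>0$ for $r>0$. Let $\mathcal C_\omega$ be the class of distribution functions $F$ of non-negative incomes which have a finite second moment, are strictly increasing on $[0,\infty)$, and satisfy
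\[
F(x+r)-F(x)\le C_F\,\omega(r)\qquad(x\in\R,\ r>0)
\]
for some constant $C_F$. Theorem 1 of \cite{mhsl} applies to every member of $\mathcal C_\omega$, and $\sigma^2>0$ for each of them by Lemma \ref{weak}.

\subsection{The theoretical result}

\begin{theorem}\label{theo2}
Let $\omega$ be a concave modulus and $Z\in(0,\infty]$. Then
\[
d_{TV}\big(\sqrt n(T_n-T),\ \mathcal N(0,\sigma^2)\big)\longrightarrow0\quad\text{for every }F\in\mathcal C_\omega
\]
if and only if $\omega(r)=O(\sqrt r)$ as $r\downarrow0$. If this condition fails, there is an $F\in\mathcal C_\omega$, with finite moments of all orders, for which the distance equals $1$ for every $n\ge1$ and every poverty line.
\end{theorem}

\noindent\textbf{Proof.} If $\omega(r)=O(\sqrt r)$, every $F\in\mathcal C_\omega$ satisfies \eqref{H}, because $\PP(X\le Z)>0$. Theorem \ref{theo1} then applies.

Otherwise, by monotonicity, $\limsup_j2^{j/2}\omega(2^{-j})=\infty$. Starting from $b_0=0$, we can therefore choose integers $b_k$ successively so that
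\[
a_k:=\lfloor b_k/2\rfloor-k>b_{k-1}\qquad\text{and}\qquad \omega(2^{-b_k})\ge2^{-a_k+b_{k-1}} .
\]
Let $U=\sum_{j\ge1}\epsilon_j2^{-j}$, where $\epsilon_j=0$ if $a_k<j\le b_k$ for some $k$, and the remaining digits are independent and uniform on $\{0,1\}$. Let $\pi_j$ be the largest probability which $U$ gives to a half-open dyadic interval of length $2^{-j}$. For $a_k\le j\le b_k$,
\[
\pi_j\le2^{-a_k+b_{k-1}}\le\omega(2^{-b_k})\le\omega(2^{-j}).
\]
For $b_k\le j\le a_{k+1}$ with $k\ge1$, concavity gives
\[
\pi_j=2^{b_k-j}\pi_{b_k}\le2^{b_k-j}\omega(2^{-b_k})\le\omega(2^{-j}).
\]
Hence $\PP(U\in I)\le C\omega(|I|)$ for all bounded intervals $I$.

Let $Q$ be independent of $U$, with finite moments of all orders, and with a law carried by the non-negative dyadic rationals and charging each of them. Put $X=U+Q$. The bound on intervals is preserved, and the support of $X$ is $[0,\infty)$ because $0$ belongs to the support of $U$. So $F\in\mathcal C_\omega$. Moreover $X$ takes its values in the additive group
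\[
\mathcal G=\Big\{x\in\R:\ \|x\|:=\sup_k2^{b_k}\operatorname{dist}(x,2^{-a_k}\mathbb Z)<\infty\Big\},
\]
since $\|U\|\le1$ and $\mathcal G$ contains the dyadic rationals. Thus $L_n,S_n\in\mathcal G$ for all $n$ and $Z$, and $S_n>0$ almost surely.

Fix $N\ge1$ and consider the pairs $(x,x')$ for which $\|x\|$, $\|x'\|$, $|x|$, $|x'|$ and $1/|x'|$ are all at most $N$. They are covered by $C_N4^{a_k}$ squares of side $2N2^{-b_k}$. Their quotients $x/x'$ are therefore covered by $C_N4^{a_k}$ intervals of length $C_N2^{-b_k}$. The total length is at most $C_N^24^{-k}$, which tends to zero. Taking the union over $N$, we see that the set of quotients of elements of $\mathcal G$ has Lebesgue measure zero. By \eqref{ratio} the law of $W_n$ is singular, so its distance to $\mathcal N(0,\sigma^2)$ is $1$. \hfill$\blacksquare$

\section{Applications}\label{sec4}

\noindent\textbf{A - The Gini index and the censored index.}
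With $Z=\infty$, Theorems \ref{theo1} and \ref{theo2} are statements about the sample Gini index.

Takayama's original definition \cite{takayama} is the Gini index of the censored incomes $X_i\wedge Z$, with $Z<\infty$. This is \eqref{Tn} computed from the censored sample. If $X$ satisfies \eqref{H}, so does $X\wedge Z$, because the single point $Z$ never contributes to the probability in \eqref{H}. So the censored index is asymptotically normal in total variation under \eqref{H} alone, with no moment condition on $X$. The threshold is the same. Indeed, for the law built in Theorem \ref{theo2}, the ratio $L_n/S_n$ now has the form $(x+iZ)/(x'+jZ)$ with $x,x'\in\mathcal G$ and integers $i,j$, and the same covering applies to each pair $(i,j)$.

\medskip
\noindent\textbf{B - Comparison with the sample mean.}
Let $X$ have the middle-thirds Cantor law $\rho$. Its distribution function is H\"older of order $\log2/\log3>1/2$, so Theorem \ref{theo1} applies for every $Z>0$.

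However, for every integer $j$,
\[
|\hat\rho(2\pi3^kj)|=\prod_{i\ge1}|\cos(2\pi j3^{-i})|>0
\]
does not depend on $k\ge0$. Hence no integer combination of $X_1,\dots,X_n$ has an absolutely continuous law. Such a combination is a convergent series of independent discrete variables, so its law is of pure type by the Jessen--Wintner theorem \cite{jw}, and it is therefore singular. Now $S_n$ is one of these combinations, and $L_n$ always equals one of finitely many of them. Both have singular laws for every $n$, although the standardized quotient converges in total variation.

\medskip
\noindent\textbf{C - Recomposition from subgroups.}
Consider the sampling scheme of \cite[Section 3]{mhsl}. There is a fixed number $K$ of subgroups, drawn with probabilities $p_i>0$. Suppose that each subgroup law satisfies the assumptions of Theorem \ref{theo1}, with parameter $T(i)$ and variance $\sigma_i^2$. Let $n_i$ be the subgroup sample sizes and $T_{n_i}(i)$ the subgroup statistics. Given the sizes, these statistics are independent. So the conditional distance between
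\[
\sqrt n\sum_{i=1}^K\frac{n_i}{n}\big(T_{n_i}(i)-T(i)\big)
\]
and $\mathcal N(0,\sum_in_i\sigma_i^2/n)$ is at most the sum of the $K$ distances in Theorem \ref{theo1}. Since $n_i/n\to p_i$ almost surely, the displayed variable converges to $\mathcal N(0,\sum_ip_i\sigma_i^2)$ in total variation.

\section{Conclusion}
For incomes with a finite variance, the normal limit of Takayama's statistic holds in total variation as soon as the distribution function is H\"older of order $1/2$ at a positive fraction of the poor. No weaker concave modulus guarantees this. The necessity concerns the classes $\mathcal C_\omega$: we do not claim that \eqref{H} is necessary for each individual law. Rates of convergence, and the behavior in total variation of the decomposability gap itself, are not treated here.

\end{document}
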